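# A Maximum Principle without Measures for Regular Optimal Control Problems with Mixed and First Order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed endpoint optimal control problems with mixed and pure state constraints are considered. The data are of class $C^{1,1}$, and a uniform linear independence condition is imposed, under which the pure constraints are of first order. It is proved that every Pontryagin minimum, and every weak local minimum with continuous control, satisfies the maximum principle with a nontrivial system of multipliers which are all functions. No Legendre condition, convexity or hypothesis on the contact set is used. For a single pure constraint the multiplier is square integrable, and every nonnegative square integrable function occurs in this way. The result fails for data of class $C^{1,\beta}$ with $\beta<1$.

**Keywords:** Optimal control, Phase constraints, Maximum principle, Regularity of multipliers, Index of a quadratic form.

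## 1 Introduction

In the maximum principle, the multiplier of a mixed constraint $g(x,u,t)\le0$ arises as a functional on $L_\infty$, and that of a pure constraint $q(x,t)\le 0$ as a measure. In applications both are usually treated as functions, apart from isolated jumps of the costate (see [18]). Bosch and Gómez [8] ask for a proof of the principle which includes conditions for the multipliers to be functions. Their Theorem 6 achieves this for the mixed constraint. The multiplier of the pure constraint remains a Borel measure.

The principle has since been proved under much weaker hypotheses (see for example [7], [9], [11] and [12]). The measure is still present there whenever pure constraints are allowed.

For first order constraints, the measure is known to have a bounded density under an independence condition together with strong convexity in the control or the strengthened Legendre condition ([17], [15], [10], [4], [16]). Frankowska [14] obtains absolute continuity of the costate from differentiability and monotonicity properties of the maximized Hamiltonian. Problems linear in the control are studied in [19], and sufficient conditions for differential inclusions are given in [6]. For general nonlinear problems without a Legendre type hypothesis, the best result known to us is that of Arutyunov and Karamzin [4] (see also [5]): under regularity conditions, the distribution function of the measure is continuous, and even Hölder continuous with exponent $1/2$. This leaves room for a singular part of Cantor type.

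In this paper we remove the singular part without any Legendre type hypothesis. Theorem 5 gives, for the problem of [8], a nontrivial system of multipliers in which the measure has an integrable density. The control may be merely measurable and the contact set is arbitrary. The density belongs to $L_2$ if there is only one pure constraint, or if there are finitely many junction times.

Our hypotheses are not weaker than those of [8]. We need neither controllability nor convexity or compactness of the control set. On the other hand, we require $C^{1,1}$ data, an independence condition which involves $q_xh_u$ (where $\dot x=h$ is the state equation) and, when the control is discontinuous, more than a weak minimum. Section 5 shows that the exponent $2$ and the smoothness class are sharp, and that a weak minimum is not enough in general.

The proof uses second order information. The maximum condition bounds the increments of the measure by symplectic areas, and these areas are essentially the diagonal entries of the second variation along changes of time. A trace inequality, stated in Section 2 and proved in Section 3, bounds their sum. Several tools are borrowed. Changes of time as variations are due to Dubovitskii and Milyutin ([13], [11]), and their second order use appears in the work of Agrachev and Gamkrelidze [2]. Differentiating the pure constraint goes back to Gamkrelidze [20]. Comparing the optimality conditions at two instants is the method of [17] and [4].

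## 2 Index theorems for quadratic forms

For $z=(V,W)$ and $z'=(V',W')$ in $\mathbb R^d\times\mathbb R^d$ put
$$\omega(z,z')=W\cdot V'-W'\cdot V .$$
The *negative index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

**Theorem 1 (Trace inequality):** Let $z_1,\dots,z_N\in\mathbb R^{2d}$ satisfy $|z_l|\le1$. Let $M$ be a real symmetric $N\times N$ matrix with
$$M_{jl}=\tfrac12\,\omega(z_j,z_l)\quad (j<l),\qquad M_{ll}\le1 .$$
If $M$ has at most $r$ positive eigenvalues, then $\operatorname{tr}M\le4(r+2d)$.

The bound does not depend on $N$. It is suggested by the relation between the Morse and Maslov indices ([1], [2]), although the proof below is elementary.

**Lemma 2 (Multiplier of finite index):** Let $\Lambda\subset\mathbb R^d$ be nonempty, compact and convex, and let $\mathcal Q:\Theta\to\mathbb R^d$ be a quadratic map on a real vector space. Suppose that $\max_{\lambda\in\Lambda}\lambda\cdot\mathcal Q(\theta)\ge0$ for every $\theta\in\Theta$. Then, for some $\lambda\in\Lambda$, the form $\lambda\cdot\mathcal Q$ has negative index at most $d$.

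Lemma 2 is a version of a known principle, due to Milyutin and Arutyunov (see [3]). We include a proof of the form we need.

## 3 Proof of the index theorems

**Proof of Theorem 1.** Deleting the rows and columns with $M_{ll}\le0$ neither decreases the trace nor increases the number of positive eigenvalues. So we assume that all $M_{ll}>0$. Replacing $M$ by $M-\varepsilon I$, and letting $\varepsilon\downarrow0$ at the end, we may also assume that no leading principal minor of $M$ vanishes.

The Gram matrix $G=(z_j\cdot z_l)$ has rank at most $2d$. For $s\in[0,1]$, let $M_l(s)$ be the leading $l\times l$ block of $M+\mathrm isG$, and put
$$p_l(s)=\det M_l(s)/\det M_{l-1}(s),\qquad \det M_0=1 .$$
We show by induction on $l$ that these numbers are defined and nonzero for $s>0$.

If $M_{l-1}(s)$ is invertible, there is $m\in\mathbb C^l$ with $m_l=1$ and $M_l(s)m=(0,\dots,0,p_l(s))^{\mathrm T}$. Let $\zeta=\sum_{j\le l}m_jz_j$. Since $p_l(s)=\bar m^{\mathrm T}M_l(s)m$,
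$$\operatorname{Im}p_l(s)=s|\zeta|^2. \tag{1}$$
Extend $\omega$ and the dot product bilinearly to complex vectors. As $\omega(z_l,z_l)=0$, the last row of the system reads $p_l(s)=M_{ll}+\frac12\omega(\zeta,z_l)+\mathrm is\,\zeta\cdot z_l$. Hence
$$|p_l(s)-M_{ll}|\le2|\zeta|. \tag{2}$$
Thus either $\operatorname{Im}p_l(s)>0$ or $p_l(s)=M_{ll}>0$, which completes the induction.

It follows that $\arg p_l(s)\in[0,\pi]$ is continuous on $[0,1]$. By Jacobi's rule, the number of negative $p_l(0)$ equals the number of negative eigenvalues of $M$, so $\sum_l\arg p_l(0)\ge\pi(N-r)$. The product of the $p_l(s)$ is $\det(M+\mathrm isG)$, a polynomial in $s$ of degree at most $2d$ without zeros on $[0,1]$. The argument of each of its linear factors changes by at most $\pi$ on that segment. Therefore
$$\sum_l\arg p_l(1)\ge\pi(N-r-2d).$$
On the other hand, (1) and (2) give
$$\operatorname{Re}p_l(1)\ge M_{ll}-2|\zeta|\ge-|\zeta|^2/M_{ll}=-\operatorname{Im}p_l(1)/M_{ll}.$$
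So $\arg p_l(1)\le\pi-\arctan M_{ll}\le\pi-\frac\pi4M_{ll}$. Summation over $l$ proves the theorem. ■

**Proof of Lemma 2.** Suppose first that $\Theta$ is a finite dimensional Euclidean space. Let $\varphi$ be a mollification of the support function of $\Lambda$. It is smooth, its gradient takes values in $\Lambda$, and it differs from the support function by a bounded amount. Hence $\varphi(\mathcal Q(\theta))+\varepsilon|\theta|^2$ attains its minimum at some $\theta_\varepsilon$. Put $\lambda_\varepsilon=\nabla\varphi(\mathcal Q(\theta_\varepsilon))$.

For $\theta$ in a subspace of codimension at most $d$, we have $\mathcal Q(\theta_\varepsilon\pm s\theta)=\mathcal Q(\theta_\varepsilon)+s^2\mathcal Q(\theta)$. Add the minimality inequalities for the two signs, divide by $s^2$ and let $s\to0$. This gives
$$\lambda_\varepsilon\cdot\mathcal Q(\theta)+\varepsilon|\theta|^2\ge0$$
on that subspace. Negative definiteness on a given subspace of dimension $d+1$ is an open condition, so any limit point of $\lambda_\varepsilon$ as $\varepsilon\downarrow0$ has the required property.

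In general, for each finite dimensional subspace of $\Theta$, the suitable $\lambda$ form a nonempty closed subset of $\Lambda$. These subsets have the finite intersection property, hence a common point. ■

## 4 Optimal Control Problem with mixed and pure phase constraints

We study the problem
$$\begin{array}{ll}
\min&\displaystyle\int_{t_0}^{t_1}f(x,u,t)\,dt\\[2mm]
s.t.&\dot x=h(x,u,t)\ \text{ a.e.},\qquad x(t_0)=\bar x_0,\quad x(t_1)=\bar x_1,\\
&g_i(x(t),u(t),t)\le0\ \text{ a.e.},\qquad i=1,\dots,p,\\
&q_j(x(t),t)\le0\ \text{ for all }t,\qquad j=1,\dots,k,\\
&u(t)\in U\ \text{ a.e.},
\end{array}\tag{3}$$
where $x:[t_0,t_1]\to\mathbb R^n$ is Lipschitz, $u\in L_\infty([t_0,t_1],\mathbb R^m)$ and $U\subset\mathbb R^m$ is an arbitrary set. The functions $f,h,g,q$ are defined everywhere and are of class $C^{1,1}$: their first derivatives in all the variables, $t$ included, are locally Lipschitz.

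Gradients and multipliers are row vectors. Given a feasible pair $(x_0,u_0)$, the symbol $[t]$ denotes evaluation along it, and
$$R_j=\{t\mid q_j[t]=0\},\qquad J(t)=\{j\mid t\in R_j\}.$$
Let $\Gamma$ be the closure in measure of the graph of $u_0$ (see [12]). This is the smallest compact set which contains $(t,u_0(t))$ for almost all $t$.

**Definition 3:** Let $O\subset\mathbb R^{1+m}$ be an open set containing $\Gamma$. The pair $(x_0,u_0)$ is an *$O$-minimum* if there is no sequence of feasible pairs $(x_l,u_l)$ of smaller cost such that $(t,u_l(t))\in O$ a.e., $\sup_l\|u_l\|_\infty<\infty$ and $\|x_l-x_0\|_\infty+\|u_l-u_0\|_1\to0$.

For $O=\mathbb R^{1+m}$ this is a Pontryagin minimum, so strong local minima are included. If $u_0$ is continuous, a weak local minimum (the notion used in [8]) is an $O$-minimum for a tube $O$ around the graph. We write
$$\Omega(t)=\{v\in U\mid (t,v)\in O,\ g_i(x_0(t),v,t)<0\text{ for all }i\}.$$

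**Definition 4:** The pair $(x_0,u_0)$ is *regular* if there are $\delta>0$ and bounded measurable functions $a_1,\dots,a_p,b_1,\dots,b_k$ with values in $\mathbb R^m$ such that, for almost all $t$:

1. $u_0(t)+\sum_i\xi_ia_i(t)+\sum_js_jb_j(t)\in U$ whenever $|\xi|+|s|\le\delta$;
2. if $g_i[t]>-\delta$, then $g_{iu}[t]a_l(t)=\delta_{il}$ and $g_{iu}[t]b_l(t)=0$ for all $l$;
3. if $q_j[t]>-\delta$, then $q_{jx}[t]h_u[t]a_l(t)=0$ and $q_{jx}[t]h_u[t]b_l(t)=\delta_{jl}$ for all $l$.

Here $\delta_{il}$ is the Kronecker symbol. For $U=\mathbb R^m$, regularity follows from the classical condition that, at each point of $\Gamma$, the vectors $g_{iu}$ and $q_{jx}h_u$ of the active constraints are linearly independent. Indeed, by compactness the nearly active vectors are then uniformly independent, and one takes the columns of the pseudoinverse. The same holds for $U=U_1\times U_2$ with $U_2$ arbitrary, if the first component of $u_0$ stays in a compact subset of $\operatorname{int}U_1$ and the gradients in that component are independent. Smooth control constraints can be included in $g$.

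**Theorem 5 (Maximum Principle without measures):** Let the data of (3) be of class $C^{1,1}$ and let $(x_0,u_0)$ be a regular $O$-minimum. Then there exist a number $\lambda_0\ge0$, an absolutely continuous function $\psi$, and nonnegative functions $\rho\in L_\infty([t_0,t_1],\mathbb R^p)$ and $\nu\in L_1([t_0,t_1],\mathbb R^k)$ such that, with
$$H=\psi h-\lambda_0f,\qquad\mathcal H=H-\rho g-\nu q,$$
the following statements hold.

(a) $(\lambda_0,\psi(t))\ne0$ for every $t\in[t_0,t_1]$.

(b) Almost everywhere,
$$-\dot\psi(t)=\mathcal H_x[t],\qquad\rho_i(t)g_i[t]=0,\qquad\nu_j(t)q_j[t]=0 .$$
Moreover, $H[t]$ agrees a.e. with an absolutely continuous function whose derivative is $\mathcal H_t[t]$.

(c) For almost all $t$, $H(x_0(t),v,t)\le H[t]$ for every $v$ in the closure of $\Omega(t)$. If $U$ is convex, then also $\mathcal H_u[t](v-u_0(t))\le0$ for every $v\in U$.

(d) There is a constant $C$ such that
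$$\int_{\{t\in T\,\mid\, J(t)=J\}}|\nu|^2\,dt\le C$$
for every open interval $T\subset(t_0,t_1)$ and every index set $J$ with $J(t)\subset J$ on $T$. In particular, $\nu$ and $\dot\psi$ belong to $L_2$ if $k=1$, or if each $R_j$ has finitely many connected components.

Statement (a) holds even when the endpoints lie on the boundary of the pure constraints. The theorem provides one system of multipliers, and $\lambda_0$ may vanish. If multipliers are not unique up to a factor, nothing is asserted about the others. We also leave open whether $\nu$ can always be taken in $L_2$ when $k\ge2$.

**Proof.** The letter $C$ denotes constants which may change from line to line. We add time and cost to the state:
$$X=(x,t,x^0)\in\mathbb R^d,\qquad d=n+2,\qquad F(X,u)=(h,1,f).$$
The reference trajectory is $X_0(\tau)=(x_0(\tau),\tau,\int_{t_0}^\tau f[\sigma]\,d\sigma)$. The rows $E_j(\tau)=q_{jX}[\tau]$ are Lipschitz, and the derivative of $q_j[\tau]$ is $\dot q_j(\tau)=E_j(\tau)F[\tau]$.

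We first absorb the mixed constraints in a feedback. For $s\in\mathbb R^k$ put $\Delta=X-X_0(\tau)$, $r^2=|\Delta|^2+|s|^2$ and
$$\hat u(\tau,X,s)=u_0(\tau)-\sum_i\big(g_{iX}[\tau]\Delta+Kr^2\big)a_i(\tau)+\sum_j\big(s_j-(\dot E_j+E_jF_X[\tau])\Delta\big)b_j(\tau).$$
For $K\ge1$ and $r\le1/K$, the coefficients of $a_i$ and $b_j$ are bounded by $Cr$, with $C$ independent of $K$. So, if $g_i[\tau]>-\delta$, Taylor's formula gives $g_i(X,\hat u)\le g_i[\tau]-Kr^2+Cr^2$. We fix $K$ large and then $r_0>0$ small. For almost all $\tau$ and all $r\le r_0$ we obtain
$$\hat u\in U,\qquad(t,\hat u)\in O,\qquad g_i(X,\hat u)\le-r^2\quad(i=1,\dots,p), \tag{4}$$
where $t$ is the time component of $X$.

The field $\hat F(\tau,X,s)=F(X,\hat u(\tau,X,s))$ has bounded Lipschitz derivatives in $(X,s)$ for $r\le r_0$, uniformly in $\tau$. We have
$$\hat F(\tau,X,s)=F[\tau]+A(\tau)\Delta+B(\tau)s+O(r^2), \tag{5}$$
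where $B$ has columns $B_j=F_ub_j$ and
$$A=F_X-\sum_iF_ua_i\,g_{iX}-\sum_jB_j(\dot E_j+E_jF_X). \tag{6}$$
Let $C_0$ be a constant in the quadratic remainders of (5) and of the first order expansions of the $q_j$. The last column of $A$ and the last entry of each $E_j$ vanish. By Definition 4,
$$\dot E_j=-E_jA,\qquad E_jB_l=\delta_{jl}\qquad\text{a.e. on }\{q_j[\tau]>-\delta\}. \tag{7}$$

Choose $\delta_1>0$ such that, on intervals of length at most $\delta_1$, each $q_j[\cdot]$ has oscillation less than $\delta$ and $X_0$ has oscillation at most $r_0/2$. We call these intervals *short*. Thus (7) holds on every short interval which meets $R_j$.

An *adjoint pair* on an open interval $I\subset(t_0,t_1)$ consists of a right continuous row function $\Psi$ of bounded variation and finite signed measures $\eta_j$, carried by $R_j\cap I$, such that
$$d\Psi=-\Psi A\,d\tau+\sum_jE_j\,d\eta_j \tag{8}$$
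and $\Psi B=0$ a.e. The last component of $\Psi$ is then a constant, denoted by $-\lambda_0$. The pair is a *multiplier* if $\lambda_0\ge0$, all $\eta_j\ge0$, and
$$\Psi(t)F[t]=0\ \text{ a.e.},\qquad\Psi(t)F(X_0(t),v)\le0\quad(t\in I,\ v\in\Omega(t)). \tag{9}$$
Note that (9) already implies $\Psi B=0$: take $v=\hat u(t,X_0(t),s)$ with $s\neq0$ small, and use (4) and (5). We write $\bar\eta$ for a right continuous distribution function of $\eta=(\eta_1,\dots,\eta_k)$, and $|\eta|=\sum_j\eta_j$ when $\eta\ge0$.

**Lemma 6:** There is $C$, independent of $I$, such that every adjoint pair satisfies
$$\sup_I|\Psi|+\sup_{t,\tau\in I}|\bar\eta(t)-\bar\eta(\tau)|\le C\inf_I|\Psi| .$$
In particular, the adjoint pairs on $I$ form a vector space of dimension at most $d$.

**Proof.** Let $T\subset I$ be a short open interval, $\tau\in T$, and $J=\{j\mid R_j\cap T\ne\emptyset\}$. The measures $\eta_j$ with $j\notin J$ vanish on $T$. By (7) and (8), the function
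$$\tilde\Psi(t)=\Psi(t)-\sum_{j\in J}(\bar\eta_j(t)-\bar\eta_j(\tau))E_j(t)$$
solves $d\tilde\Psi=-\tilde\Psi A\,dt$ on $T$. Hence $|\tilde\Psi|\le C|\Psi(\tau)|$. Multiplication by $B_j(t)$ gives
$$\bar\eta_j(t)-\bar\eta_j(\tau)=-\tilde\Psi(t)B_j(t)\quad\text{a.e.},\qquad j\in J .$$
Therefore $|\Psi(t)|+|\bar\eta(t)-\bar\eta(\tau)|\le C|\Psi(\tau)|$ a.e. on $T$, and everywhere on $T$ by right continuity. A bounded number of overlapping short intervals covers $I$. ■

Next we vary the speed of time. Let $\Theta$ be the vector space of step functions $\theta$, with compact support in $(t_0,t_1)$, for which the solution of
$$\dot Y=AY+\theta F[\tau],\qquad Y(t_0)=0,$$
satisfies
$$Y(t_1)=0,\qquad|E_j(\tau)Y(\tau)|\le C_\theta\,|q_j[\tau]|\quad\text{for all }\tau,j, \tag{10}$$
with some constant $C_\theta$. Then $Y$ vanishes outside the convex hull of the support of $\theta$.

**Lemma 7:** For every $\theta\in\Theta$ there is a multiplier on $(t_0,t_1)$ with $\sup|\Psi|=1$ and
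$$-\int\theta\,\Psi AY\,d\tau+C_0\int|Y|^2\,(d\tau+d|\eta|)\ge0 .$$

**Proof.** *Step 1: the end pieces.* Take $\gamma\in(0,\delta_1]$ so small that the support of $\theta$ lies in $(\alpha,\beta)$, where $\alpha=t_0+\gamma<\beta=t_1-\gamma$. Let $\mathbf 1=(1,\dots,1)^{\mathrm T}$. For small $s\ge0$, define $X^\pm_s$ by
$$\dot X=\hat F(\tau,X,\pm s\mathbf 1).$$
The minus sign is used on $[t_0,\alpha]$ with $X(t_0)=X_0(t_0)$, and the plus sign on $[\beta,t_1]$ with $X(t_1)=X_0(t_1)$. Let $\ell(\tau)$ be the distance from $\tau$ to the corresponding endpoint $t_0$ or $t_1$. By (5) and Gronwall's inequality,
$$X_s^\pm=X_0+sY^\pm+O(s^2\ell),\qquad\dot Y^\pm=AY^\pm\pm B\mathbf 1,\qquad|Y^\pm|\le C\ell .$$
If $R_j$ meets the interval in question, (7) gives
$$E_jY^\pm=-\ell, \tag{11}$$
so that $q_j(X^\pm_s)\le-s\ell+Cs^2\ell\le0$. The other pure constraints remain inactive for small $s$. By (4), the end pieces satisfy all the pathwise constraints.

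*Step 2: the middle piece.* The functions
$$P_\varepsilon=\varepsilon^{-2}\big(\hat F(\tau,X_0+\varepsilon Y,0)-F[\tau]-\varepsilon AY\big)$$
satisfy $|P_\varepsilon|\le C_0|Y|^2$. From now on $\varepsilon\downarrow0$ along a sequence for which $P_\varepsilon$ has a weak\* limit $P$ in $L_\infty$. This limit obeys the same bound and does not depend on $\gamma$.

We call *elementary* the fields $\pm1_I(\tau)\hat F(\tau,X,0)$ and $1_I(\tau)F(X,v)$, where $I\subset[\alpha,\beta]$ is a compact interval and, in the second case, $v\in\Omega(t)$ for all $t\in I$. A *variation* is a quadruple $w=(G,s_-,s_+,\kappa)$, where $G$ is a finite nonnegative combination of elementary fields, $s_\pm\ge0$ and $\kappa>0$. Let $X_{\varepsilon,w}$ solve
$$\dot X=(1+\varepsilon\theta)\hat F(\tau,X,0)+\varepsilon^2G(\tau,X),\qquad X(\alpha)=X^-_{\varepsilon^2s_-}(\alpha). \tag{12}$$
Uniformly on $[\alpha,\beta]$, and for $w$ in the convex hull of finitely many variations,
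$$X_{\varepsilon,w}=X_0+\varepsilon Y+\varepsilon^2Z_w+o(\varepsilon^2), \tag{13}$$
where
$$\dot Z_w=AZ_w+\theta AY+P+G(\tau,X_0),\qquad Z_w(\alpha)=s_-Y^-(\alpha).$$
To check this, define $Z_{\varepsilon,w}$ in the same way with $P_\varepsilon$ in place of $P$. Then $X_0+\varepsilon Y+\varepsilon^2Z_{\varepsilon,w}$ satisfies (12) up to $O(\varepsilon^3)$, and $Z_{\varepsilon,w}\to Z_w$ uniformly.

Introduce the affine maps
$$L(w)=Z_w(\beta)-s_+Y^+(\beta)+\kappa e_d,\qquad\zeta_j(w)=E_jZ_w+C_0|Y|^2,$$
where $e_d$ is the unit vector of the cost coordinate. Introduce also the open convex cone
$$\mathcal P=\{\zeta\in C([\alpha,\beta],\mathbb R^k)\mid\zeta_j<0\text{ on }R_j\cap[\alpha,\beta]\text{ for all }j\}.$$

*Step 3: use of optimality.* We claim that there are no variations $w_0,\dots,w_d$ such that all $\zeta(w_i)\in\mathcal P$ and $0$ is interior to the convex hull of the $L(w_i)$.

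Suppose that they exist, and let $\Sigma$ be the simplex they span. By (10) and (13), for small $\varepsilon$ and all $w\in\Sigma$,
$$q_j(X_{\varepsilon,w})\le\tfrac12q_j[\tau]+\varepsilon^2\zeta_j(w)+o(\varepsilon^2)<0\quad\text{on }[\alpha,\beta]. \tag{14}$$
Indeed, $\zeta_j(w)$ is uniformly negative near $R_j\cap[\alpha,\beta]$, and $q_j[\tau]$ is uniformly negative elsewhere. Moreover, the maps
$$w\mapsto\varepsilon^{-2}\big(X_{\varepsilon,w}(\beta)-X^+_{\varepsilon^2s_+}(\beta)\big)+\kappa e_d \tag{15}$$
tend to $L$ uniformly on $\Sigma$.

Fix a small $\varepsilon$. The right side of (12) has the form $\sum_ic_i(\tau,w)F(X,v_i)$, where $v_0=\hat u(\tau,X,0)$ and the other $v_i$ are constants. The $c_i$ are nonnegative, affine in $w$, and piecewise constant in $\tau$ on a fixed partition. Also $c_0=1+O(\varepsilon)$ and $c_i=O(\varepsilon^2)$ for $i\ge1$.

We now apply the usual chattering construction. Put $c=\sum_ic_i$, refine the partition, and divide each cell into consecutive parts of relative lengths $c_i/c$. On the $i$-th part use the equation $\dot X=cF(X,v_i)$. The resulting trajectory depends continuously on $w$. As the mesh tends to zero it converges to $X_{\varepsilon,w}$, uniformly in $\tau$ and $w$. In fact, the functions $\tau\mapsto F(X_{\varepsilon,w}(\tau),v_i)$, $w\in\Sigma$, form a compact subset of $L_1$. So the primitive of the difference of the two fields along $X_{\varepsilon,w}$ tends to zero uniformly, and Gronwall's inequality applies.

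For a fine mesh, the new trajectories still satisfy $q_j<0$, and the corresponding map (15) is still uniformly close to $L$. By Brouwer's theorem this map vanishes at some $w\in\Sigma$. For that $w$ we join $X^-_{\varepsilon^2s_-}$, the chattering trajectory and $X^+_{\varepsilon^2s_+}-\varepsilon^2\kappa e_d$.

The time component of this curve increases from $t_0$ to $t_1$ with speed $1+O(\varepsilon)$. Taking it as the independent variable, we obtain a pair with the prescribed endpoints whose cost is lower than that of $(x_0,u_0)$ by $\varepsilon^2\kappa$. The pair is feasible and the graph of its control lies in $O$. This follows from (4), and from the fact that each constant $v_i$ is used only on a compact interval where $v_i\in\Omega(t)$, while $X-X_0=O(\varepsilon)$.

These controls are uniformly bounded. Outside a set of measure $O(\varepsilon^2)$, they differ by $O(\varepsilon)$ from $u_0$ composed with a change of time whose derivative is $1+O(\varepsilon)$. Hence they tend to $u_0$ in $L_1$, and the states tend to $x_0$ uniformly. This contradicts Definition 3 and proves the claim.

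*Step 4: separation.* By the claim, $0$ is not interior to the convex set
$$\mathcal D=\{(L(w),\zeta(w)-\zeta')\mid w\text{ a variation},\ \zeta'\in\mathcal P\}.$$
If the range of $L$ has interior points, so has $\mathcal D$: it contains the product of a simplex with the set of all functions whose components exceed a suitable constant. Otherwise $\mathcal D$ lies in a closed hyperplane. In both cases some nonzero functional $(\xi,\eta)$ is nonnegative on $\mathcal D$, where $\xi$ is a row vector and $\eta$ is a vector measure on $[\alpha,\beta]$. Since $\mathcal P$ is a cone, each $\eta_j$ is nonnegative and carried by $R_j$, and
$$\xi L(w)+\sum_j\int\zeta_j(w)\,d\eta_j\ge0\quad\text{for all }w .$$
Solve (8) on $[\alpha,\beta]$ with $\Psi(\beta)=-\xi$. Here $\Psi(\beta)$ includes the jump at $\beta$, and $\Psi(\alpha-)$ denotes the value before the jump at $\alpha$. Integration by parts gives
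$$\begin{aligned}
&-s_-\Psi(\alpha-)Y^-(\alpha)+s_+\Psi(\beta)Y^+(\beta)+\kappa\lambda_0-\int\Psi G(\tau,X_0)\,d\tau\\
&\qquad-\int\Psi(\theta AY+P)\,d\tau+C_0\int|Y|^2d|\eta|\ \ge\ 0 .
\end{aligned}\tag{16}$$
The four components of $w$ can be scaled independently. Hence each term of the first line is nonnegative, and so is the whole second line.

In particular $\lambda_0\ge0$, and $\int\Psi G(\tau,X_0)\,d\tau\le0$ for all elementary $G$. The latter is equivalent to (9), because $\Psi$ is right continuous and the sets $\{t\mid v\in\Omega(t)\}$ are open. So $(\Psi,\eta)$ is a multiplier on $(\alpha,\beta)$.

Suppose that $\Psi=0$ on $(\alpha,\beta)$. Then $\eta=0$ there, by Lemma 6. By (8) and (11), the first two terms of (16) equal $-s_-\gamma|\eta|(\{\alpha\})$ and $-s_+\gamma|\eta|(\{\beta\})$. Thus these atoms vanish too, and $(\xi,\eta)=0$, a contradiction. We may therefore normalize by $\sup_{(\alpha,\beta)}|\Psi|=1$.

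*Step 5: the limit $\gamma\to0$.* By Lemma 6, the mass of $\eta$ and the variation of $\Psi$ on $(\alpha,\beta)$ are bounded independently of $\gamma$, and $|\Psi|\ge1/C$. Along a sequence, the functions converge pointwise on $(t_0,t_1)$ by Helly's theorem, and the measures converge weakly\*.

Equation (8), in the sense of distributions, passes to the limit. So do the sign and support conditions, the inequalities for elementary fields, and the nonnegativity of the second line of (16), since $Y$ has compact support. The right continuous version of the limit is a nonzero multiplier on $(t_0,t_1)$. We normalize it and use $|P|\le C_0|Y|^2$. ■

We now choose one multiplier for all $\theta$. By Lemmas 6 and 7, the multipliers on $(t_0,t_1)$ form a nonzero closed convex cone $\mathcal K$ in a space of dimension at most $d$. If $\mathcal K$ contains a line, we choose a nonzero element of that line. It has $\eta=0$, so Lemmas 8 and 9 below are not needed in this case.

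Otherwise there is a linear functional $\varphi$ such that $\varphi(\Psi,\eta)\ge\sup|\Psi|$ on $\mathcal K$. The set $\Lambda=\mathcal K\cap\{\varphi=1\}$ is compact and convex. The quadratic form
$$Q(\theta)=-\int\theta\,\Psi AY\,d\tau+C_0\int|Y|^2\Big(\varphi(\Psi,\eta)\,d\tau+\sum_jd\eta_j\Big) \tag{17}$$
depends linearly on $(\Psi,\eta)$. By Lemmas 7 and 2, there is a multiplier in $\Lambda$ for which $Q$ has negative index at most $d$ on $\Theta$. We fix it, and put
$$D=-\Psi A,\qquad\omega_0(\tau,\sigma)=D(\tau)F[\sigma]-D(\sigma)F[\tau],\qquad\mathcal A(I)=\iint_{\tau,\sigma\in I,\ \tau<\sigma}\omega_0(\tau,\sigma)\,d\tau\,d\sigma .$$

**Lemma 8:** There are $c,C>0$ such that, for every short interval $I=[\alpha,\beta]\subset(t_0,t_1)$,
$$c\,|I|\,|\bar\eta(\beta)-\bar\eta(\alpha)|^2\le\mathcal A(I)+C|I|^3. \tag{18}$$
In particular $\eta$ has no atoms.

**Proof.** Fix $t\in I$. For almost every $\tau\in I$ we have $\Psi(\tau)F[\tau]=0$ and $\Psi(\tau)B(\tau)=0$. Put $e=\bar\eta(t)-\bar\eta(\tau)$. Since $\eta\ge0$ and the $E_j$ are Lipschitz,
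$$\Psi(t)=\Psi(\tau)+\int_\tau^tD\,d\sigma+\sum_je_jE_j(\tau)+O(|I|\,|e|).$$
If $e_j\ne0$, then $R_j$ meets $I$ and (7) applies. Consequently,
$$\begin{aligned}
\Psi(t)F[\tau]&=\int_\tau^tD(\sigma)F[\tau]\,d\sigma+e\cdot\dot q(\tau)+O(|I|\,|e|),\\
\Psi(t)A(\tau)\big(X_0(t)-X_0(\tau)\big)&=-\int_\tau^tD(\tau)F[\sigma]\,d\sigma+O(|I|^2+|I|\,|e|),\\
\Psi(t)B(\tau)s&=e\cdot s+O(|I|\,|s|).
\end{aligned}$$
For $\tau\ne t$ and $|s|\le r_0/2$, the control $\hat u(\tau,X_0(t),s)$ belongs to $\Omega(t)$, by (4). Inserting it in (9) and using (5), we get
$$e\cdot s+e\cdot\dot q(\tau)\le\int_\tau^t\omega_0(\tau,\sigma)\,d\sigma+C\big(|I|^2+|s|^2+|I|\,|e|\big).$$
Since $e$ is bounded, we can take for $s$ a small fixed positive multiple of $e$. Young's inequality then gives, with some $c'>0$,
$$c'|\bar\eta(t)-\bar\eta(\tau)|^2+(\bar\eta(t)-\bar\eta(\tau))\cdot\dot q(\tau)\le\int_\tau^t\omega_0(\tau,\sigma)\,d\sigma+C|I|^2. \tag{19}$$

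Integrate (19) over $\tau\in I$, once with $t=\beta$ and once with $t=\alpha$. As $\omega_0$ is antisymmetric, the double integral on the right equals $\mathcal A(I)$ both times. As $q_j[\tau]\,d\eta_j=0$, the second term on the left integrates by parts to
$$-(\bar\eta(\beta)-\bar\eta(\alpha))\cdot q[\alpha]\qquad\text{and}\qquad-(\bar\eta(\beta)-\bar\eta(\alpha))\cdot q[\beta],$$
respectively. Both numbers are nonnegative and can be dropped. We add the two inequalities and use
$$|\bar\eta(\beta)-\bar\eta(\tau)|^2+|\bar\eta(\tau)-\bar\eta(\alpha)|^2\ge\tfrac12|\bar\eta(\beta)-\bar\eta(\alpha)|^2$$
to obtain (18). Since $|\mathcal A(I)|\le C|I|^2$, the function $\bar\eta$ is continuous. ■

With the trivial bound on $\mathcal A(I)$, Lemma 8 yields only the Hölder exponent $1/2$ of [4]. The gain comes from summing over many intervals.

**Lemma 9:** There is $C$ with the following property. Let $T\subset(t_0,t_1)$ be a short open interval on which $J(t)\subset J$, and let $S=\{t\in T\mid J(t)=J\}$. If $I_1,\dots,I_N$ are nonoverlapping intervals of positive length with endpoints in $S$, then
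$$\sum_l\frac{|\eta|(I_l)^2}{|I_l|}\le C .$$

**Proof.** Number the intervals from left to right. Let $\Phi$ be the fundamental matrix of $\dot Y=AY$ which equals the identity at $t_0$, and put $V(\tau)=\Phi(\tau)^{-1}F[\tau]$. For $m\in\mathbb R^N$ let
$$\theta=\sum_l\frac{m_l}{|I_l|}1_{I_l},\qquad y(\tau)=\int_{t_0}^\tau\theta V\,d\sigma,\qquad\text{so that }Y=\Phi y .$$
The condition $y(t_1)=0$ defines a subspace $\mathcal L\subset\mathbb R^N$ of codimension at most $d$.

We check that $\theta\in\Theta$ for $m\in\mathcal L$. The function $Y$ vanishes outside a compact subinterval of $T$. For $j\notin J$, $q_j[\tau]$ is bounded away from zero on that subinterval, so (10) holds. For $j\in J$, (7) gives $(E_jY)'=\theta\dot q_j$ on $T$. Since $\theta$ jumps only at zeros of $q_j[\cdot]$, it follows that $E_jY=\theta\,q_j[\tau]$, and (10) holds again.

Let $\mu=C_1(d\tau+|\eta|)$, with $C_1=C_0\sup\|\Phi\|^2+1$. The form
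$$\tilde Q(\theta)=\int\theta\,D\Phi y\,d\tau+\int|y|^2d\mu$$
majorizes (17), so its negative index on $\mathcal L$ is at most $d$. Put
$$W(\tau)=(D(\tau)\Phi(\tau))^{\mathrm T}-2\mu((t_0,\tau])\,V(\tau),\qquad z(\tau)=(V(\tau),W(\tau)).$$
The function $z$ is bounded by a constant $C_2>0$ which does not depend on $T$, $J$ or the intervals. Integration by parts gives
$$\tilde Q(\theta)=\int\theta\,W\cdot y\,d\sigma=\iint_{\tau<\sigma}\theta(\tau)\theta(\sigma)\,W(\sigma)\cdot V(\tau)\,d\tau\,d\sigma .$$
The same integrand has integral zero over the whole square, because $\int\theta V=0$. Hence, for $m\in\mathcal L$,
$$-2\tilde Q(\theta)=\iint_{\tau<\sigma}\theta(\tau)\theta(\sigma)\,\omega(z(\tau),z(\sigma))\,d\tau\,d\sigma=m^{\mathrm T}Mm .$$
Here $M$ is symmetric and, with $z_l$ the mean of $z$ on $I_l$,
$$M_{jl}=\tfrac12\omega(z_j,z_l)\quad(j<l),\qquad M_{ll}=\frac1{|I_l|^2}\iint_{\tau,\sigma\in I_l,\ \tau<\sigma}\omega(z(\tau),z(\sigma))\,d\tau\,d\sigma .$$
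Thus $M$ has at most $2d$ positive eigenvalues. Theorem 1, applied to $M/C_2^2$ and the vectors $z_l/C_2$, gives
$$\operatorname{tr}M\le16\,d\,C_2^2 .$$

Finally, for $\tau<\sigma$ we have $\Phi(\tau)\Phi(\sigma)^{-1}=\mathrm{Id}+O(\sigma-\tau)$, and therefore
$$|\omega(z(\tau),z(\sigma))-\omega_0(\tau,\sigma)|\le C\mu((\tau,\sigma]).$$
So $\mathcal A(I_l)/|I_l|^2\le M_{ll}+C\mu(I_l)$. Dividing (18) by $|I_l|^2$ and summing over $l$ proves the lemma. ■

We return to the theorem. Let $T$ and $S$ be as in Lemma 9. The set $S=T\cap\bigcap_{j\in J}R_j$ is closed in $T$. For a compact interval $I\subset T$, either $I\cap S$ has at most one point and carries no mass, or its convex hull is a subinterval of $I$ with endpoints in $S$. Hence
$$\sum_l\frac{|\eta|(I_l\cap S)^2}{|I_l|}\le C$$
for all finite families of nonoverlapping compact intervals in $T$.

We use F. Riesz's criterion [21]: if the sums $\sum_l|\phi(\beta_l)-\phi(\alpha_l)|^2/(\beta_l-\alpha_l)$ over all such families are bounded by $C$, then $\phi$ is absolutely continuous and $\int|\dot\phi|^2\le C$. It shows that the restriction of $|\eta|$ to $S$ has a density whose square has integral at most $C$.

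Every $t^*\in(t_0,t_1)$ has a short open neighborhood on which $J(t)\subset J(t^*)$. There are finitely many index sets, so countably many sets $S$ cover $(t_0,t_1)$. Therefore $d\eta=\nu\,dt$, with $\nu\in L_1$, $\nu\ge0$ and $\nu_jq_j[t]=0$.

Dividing an arbitrary interval $T$ into a bounded number of short ones gives the estimate in (d). If $k=1$, we take $T=(t_0,t_1)$ and $J=\{1\}$. If the $R_j$ have finitely many components, then $J(t)$ is piecewise constant. In both cases $\nu\in L_2$, and $\dot\Psi\in L_2$ by (8).

It remains to write the conditions in the original variables. By (8) and Lemma 6, $\Psi$ extends to an absolutely continuous function without zeros on $[t_0,t_1]$. Write $\Psi=(\psi,-\mathcal E,-\lambda_0)$. Then (9) says that $\mathcal E(t)=H[t]$ a.e., and gives the first part of (c). In particular $|\mathcal E|\le C(\lambda_0+|\psi|)$ almost everywhere, hence everywhere. This proves (a).

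Define $\rho_i(t)=H_u[t]a_i(t)$, which is a bounded function. Fix $t$ outside a null set, and let $\xi\in\mathbb R^p$ have $\xi_i<0$ for each $i$ with $g_i[t]=0$. Then $u_0(t)+\varepsilon\sum_i\xi_ia_i(t)\in\Omega(t)$ for small $\varepsilon>0$, so $\sum_i\rho_i\xi_i\le0$. This forces $\rho_i\ge0$ and $\rho_ig_i[t]=0$. By (6) and $\Psi B=0$ we have $\Psi A=\Psi F_X-\rho g_X$. Thus (8) becomes $-\dot\psi=\mathcal H_x[t]$ and $\dot{\mathcal E}=\mathcal H_t[t]$, which completes (b).

Finally, let $U$ be convex, $v\in U$ and $s>0$. Put
$$w=v-u_0(t)-\sum_i\big(g_{iu}[t](v-u_0(t))+s\big)a_i(t).$$
By convexity and Definition 4, $u_0(t)+\varepsilon w\in U$ for small $\varepsilon>0$. Since $g_{iu}[t]w=-s$ for the active $i$, this point lies in $\Omega(t)$. Hence $H_u[t]w\le0$, and letting $s\to0$ gives $\mathcal H_u[t](v-u_0(t))\le0$. ■

## 5 Sharpness of the Maximum Principle

The examples have the common form
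$$\min\int_0^1\Big(\tfrac12v^2+v\,\phi(w)+\Pi(t,w)\Big)dt,\qquad\dot x=v,\quad x(0)=x(1)=0,\quad x\le0, \tag{20}$$
with $u=(v,w)\in[-1,1]\times U_2$ and the inactive mixed constraint $v-2\le0$. The reference pair is $x_0=0$, $u_0=(0,w_0)$, where $c(t)=\phi(w_0(t))$ is nondecreasing. It is regular, with $a_1=0$, $b_1=(1,0)$ and $\delta=1$.

Suppose that
$$\Pi(t,w)-\Pi(t,w_0(t))\ge\tfrac12(\phi(w)-c(t))^2\qquad(t\in[0,1],\ w\in U_2). \tag{21}$$
Then the integrand exceeds its reference value by at least $\frac12(v+\phi(w)-c)^2+cv$. Since $\int c\dot x\,dt=-\int x\,dc\ge0$, the reference pair is a global minimum.

Any system of multipliers, with a measure $\eta$ allowed, satisfies $\psi=\lambda_0c$ a.e. (because $H_v=0$) and $d\psi=d\eta$ on $(0,1)$. So the only system which does not vanish on $(0,1)$ is, up to a factor,
$$\lambda_0=1,\qquad\psi=c,\qquad d\eta=dc\quad\text{on }(0,1).$$

**Proposition 10:**

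(i) For every nonnegative $\nu\in L_2(0,1)$ there is a problem (20), with polynomial data and compact convex control set, whose reference pair is a global minimum with $d\eta=\nu\,dt$.

(ii) For every $\beta\in(0,1)$ there is a problem (20), with data of class $C^{1,\beta}$, whose reference pair is a global minimum with $\eta$ nonzero and singular continuous.

(iii) There is a problem (20), with polynomial data, whose reference pair is a weak local minimum with $\eta$ a Dirac mass at $t=1/2$.

**Proof.** (i) Put $c(t)=\int_0^t\nu$. Let $\nu^*(\sigma)$ be the supremum of the means of $\nu$ over the subintervals of $[0,1]$ which contain $\sigma$. By the Hardy–Littlewood maximal theorem [22], $\nu^*\in L_2$. Choose $\chi$ with $\chi''=(\nu^*)^2$, and set
$$w_0(\tau)=\big(c(\tau),\,\chi'(\tau),\,\tau\chi'(\tau)-\chi(\tau)\big),\qquad\phi(w)=w_1,\qquad\Pi(t,w)=w_3-tw_2 .$$
Let $U_2$ be the convex hull of the compact curve $w_0([0,1])$. For $\sigma$ between $\tau$ and $t$ we have $\nu^*(\sigma)\ge(c(t)-c(\tau))/(t-\tau)$. Hence
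$$\Pi(t,w_0(\tau))-\Pi(t,w_0(t))=\int_\tau^t(t-\sigma)\chi''(\sigma)\,d\sigma\ge\tfrac12(c(t)-c(\tau))^2 .$$
This is (21) on the curve. It extends to $U_2$, since the left side of (21) is affine in $w$ and the right side is convex.

(ii) Let $c$ be the Cantor function of a self-similar Cantor set of dimension $(1+\beta)/2$. It is Hölder continuous with this exponent. Take $U_2=[0,1]$, $\phi(w)=w$ and $w_0=c$.

Let $\varrho(t,w)$ be the regularized distance to the graph of $c$ ([22], Chapter VI). It is comparable to the distance, smooth off the graph, and satisfies $|\nabla\varrho|\le C$ and $|\nabla^2\varrho|\le C/\varrho$ there. Hence $\varrho^{1+\beta}$ is of class $C^{1,\beta}$. Hölder continuity of $c$ gives $|w-c(t)|^2\le C\varrho(t,w)^{1+\beta}$ on $[0,1]^2$. So (21) holds when $\Pi$ is a large multiple of $\varrho^{1+\beta}$.

(iii) Take $U_2=[0,1]$, $\phi(w)=w$, $\Pi=w(1-w)$ and $w_0=1_{[1/2,1]}$. Inequality (21) holds for $|w-w_0(t)|\le1/2$, which suffices for a weak local minimum. ■

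By (i), the class $L_2$ in Theorem 5 (d) cannot be replaced by any smaller one. In particular, the bounded densities obtained under the Legendre condition do not persist without it.
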